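# Spectral Decay Sets the Finite-Direction Rate of SIGReg

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched Isotropic Gaussian Regularization (SIGReg) compares an embedding distribution in $\mathbb R^K$ with a Gaussian target along $M$ directions. For anisotropic targets, the existing bound on the discrepancy that these directions miss decays as $M^{-4/(K-1)}$, whatever the target spectrum. We show that the optimal rate is much faster and that its exponent depends on the spectrum. For every covariance $\Sigma$ of trace $K$, and with no regularity assumption on the embeddings, matching $M\ge2K$ suitable projections leaves discrepancy $O((d_\Sigma+\log M)/M)$, where $d_\Sigma=(\operatorname{tr}\Sigma^{1/2})^2/K\le K$. If the eigenvalues decay as $j^{-s}$ with $s>1$, a direction set adapted to the target achieves $KM^{-s+o(1)}$. We also prove lower bounds that hold for every direction set. For power-law spectra they identify the optimal rate as $KM^{-\max(1,s)+o(1)}$. This holds up to budgets of order $K^2$ when projections match exactly, and for all polynomial budgets when they match in polylogarithmically many moments.

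## 1 Introduction

Sliced distribution matching observes a high-dimensional law through finitely many one-dimensional projections. Its reliability depends on how far the law can be from the target when those projections are correct. Balestriero & LeCun (2025) bound this error for SIGReg by spherical interpolation. Raza (2026, Theorem 1) extends the bound to targets $\mathcal N(0,\Sigma)$ and obtains a sufficient budget of order $\varepsilon^{-(K-1)/4}$ for error $\varepsilon$. In that result the spectrum affects only a prefactor, which is smallest at isotropy.

We replace this budget by one that is at most linear in $K$ and nearly linear in $1/\varepsilon$. The spectrum enters through an effective rank, which is largest at isotropy. The underlying inequality tolerates nonzero sampled loss, so it also bounds the interpolation error of embeddings that do not match the target.

Spectral decay gives a further gain that changes the exponent. For eigenvalues of order $j^{-s}$ with $s>1$, about $K+(K/\varepsilon)^{1/s}$ directions suffice. Integer directions cancel the dominant mixed moments exactly, and random directions control the remainder. To show that these rates are optimal, we deform the target by a random walk that preserves prescribed moments along any given directions.

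## 2 Background and related work

### 2.1 SIGReg and the population discrepancy

Fix $\rho>0$ and $w_\rho(t)=e^{-\rho^2t^2}$. For a finite signed measure $\mu$ with Fourier transform $\widehat\mu$, the population and sampled discrepancies are

$$\mathcal L(\mu)=\mathbb E_a\int w_\rho(t)|\widehat\mu(ta)|^2dt,\qquad \widehat{\mathcal L}_n(\mu)=\frac1n\sum_{m=1}^n\int w_\rho(t)|\widehat\mu(ta_m)|^2dt,$$

where $a$ is uniform on $\mathbb S^{K-1}$. We rescale embeddings $z$ to $x=z/\sqrt K$ and write $\Phi_\mu(\xi)=\int e^{i\xi^\top x}d\mu$.

Let $g\sim\mathcal N(0,I_K)$ and $\chi=|g|$. Independently, let $v$ be the squared first coordinate of a uniform unit vector, and set $\tau=\sqrt{Kv/2}/\rho$. Since $\sqrt v\,\chi$ has the law of $|\mathcal N(0,1)|$,

$$\mathcal L(\mu)=\frac{\sqrt\pi}{\rho}\,\mathbb E|\Phi_\mu(\tau g)|^2,\qquad \widehat{\mathcal L}_n(\mu)=\frac{\sqrt\pi}{\rho n}\sum_{m=1}^n\mathbb E_{\tau,\chi}|\Phi_\mu(\tau\chi a_m)|^2.\tag{1}$$

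The variable $\tau$ is subgaussian, uniformly in $K$.

### 2.2 Finite-direction guarantees

Let $Q_\Sigma=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $\operatorname{tr}\Sigma=K$. Put $g_t(a)=\widehat P(ta)-\widehat Q_\Sigma(ta)$. For a spherical interpolant $I_M$ on quasi-uniform directions, Raza (2026) proves

$$\mathcal E_M(P,Q_\Sigma):=\int w_\rho(t)\|g_t-I_Mg_t\|_{L^2}^2dt\le2C(K,2)M^{-4/(K-1)}\big[B_{2,P}+B^{\rm base}_{2,Q}(\Sigma)\big].\tag{2}$$

The two terms in brackets bound integrated Sobolev norms of the embedding and the target. When the sampled loss is zero, $I_Mg_t=0$ and $\mathcal E_M=\mathcal L(P-Q_\Sigma)$.

Say that $P$ *matches to order $q$* on a direction set $\mathcal A$ if, for each $a\in\mathcal A$, the first $q$ moments of $a^\top z$ agree under $P$ and $Q_\Sigma$. Gaussians are determined by their moments, so $q=\infty$ means zero sampled loss. The best guarantee available from $M$ directions is

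$$\mathcal R_{M,q}(\Sigma)=\inf_{|\mathcal A|\le M}\ \sup\{\mathcal L(P-Q_\Sigma):P\text{ matches to order }q\text{ on }\mathcal A\}.$$

No other restriction is placed on $P$.

### 2.3 Projections, sketches, and sampling inequalities

Khalfin & Klebanov (1994) bound distances between measures that share finitely many marginals. Exact identification is known for elliptical laws (Fraiman et al., 2022) and discrete laws (Tanguy et al., 2024). Das & Chaudhari (2026) study a separate limitation of SIGReg, caused by finite batches.

The discrepancy $\mathcal L$ is a squared kernel distance (see Nicollier et al., 2026). Uniform random-feature bounds for such quantities have order $\sqrt{K/M}$ up to logarithms (Sutherland & Schneider, 2015; Sriperumbudur & Szabó, 2015). After discretization, sampling inequalities for convex hulls give order $K/M$ up to logarithms for bounded embeddings (Brugiapaglia et al., 2021). These bounds do not use the target spectrum.

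Our proofs build on several existing ideas. The sampling lemma adapts the entropic descent of Burstein, Iosevich & Krause (2026a;b), in which one entropy budget pays for corrections at all thresholds. We combine it with sample compression (Littlestone & Warmuth, 1986). Taylor truncation on anisotropic index sets follows Cohen, DeVore & Schwab (2011). The lower bound combines the constrained walk of Lovett & Meka (2015) with the measure-valued martingales of stochastic localization (Eldan, 2013).

## 3 Finite-direction rates for anisotropic targets

We work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, and set

$$p_j=\lambda_j/K,\qquad d_\Sigma=\Big(\sum_j\sqrt{p_j}\Big)^2\in[1,K].$$

Throughout, $K\ge5$. Constants $c,C>0$ may depend on $\rho$ and on the fixed parameters named in each statement. They do not otherwise depend on $K$, $M$, $q$ or $\Sigma$.

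**Theorem 1 (Spectral Finite-Direction Bound).** *Let $M\ge2K$ and $\log^5M\le q\le\infty$.*

*(a) For every $\Sigma$,*

$$\mathcal R_{M,q}(\Sigma)\le C\,\frac{d_\Sigma+\log M}{M}.$$

*(b) Fix $s>1$, $B>0$ and $\epsilon>0$. If $p_j\le Bj^{-s}$ for all $j$, then*

$$\mathcal R_{M,q}(\Sigma)\le C\,K\,M^{-s+\epsilon}.$$

Part (a) improves the exponent in equation 2 for every $K\ge6$, and it removes both $C(K,2)$ and the hypothesis $B_{2,P}<\infty$. Its design consists of the eigenvectors of $\Sigma$ and independent uniform directions. Part (b) uses the design of Section 4.

**Theorem 2 (Lower Bound for Every Design).** *Let $1\le j\le\min(K,M)$.*

*(a) If $M\le j^2/300$ and $k=\lceil16M/j\rceil$, then*

$$\mathcal R_{M,\infty}(\Sigma)\ge c\left[\frac{(jp_j)^2}{k}+jp_j\,p_k\right].$$

*This holds even if $P$ is required to be Gaussian.*

*(b) Fix an integer $L\ge2$. For a positive integer $q$, let $k=\lceil8qM/j\rceil$ and $m=\lceil Lk^{1/L}\rceil$. If $j\ge j_0(L)$ and $k\le j^{L-1}$, then*

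$$\mathcal R_{M,q}(\Sigma)\ge c\left[\frac{(jp_j)^{2L}}{k}+jp_j\,p_m^L\right].$$

**Corollary 3 (Optimal Rate for Power-Law Spectra).** *Fix $s\ge0$ and $\gamma>1$, and let $\lambda_j\propto j^{-s}$. As $K\to\infty$,*

$$\mathcal R_{M,q}(\Sigma)=K\,M^{-\max(1,s)+o(1)}$$

*uniformly in each of the following regimes:*

*(i) $q=\infty$ and $2K\le M\le K^2/300$;*

*(ii) $q=\lceil\log^5M\rceil$ and $2K\le M\le K^\gamma$.*

*In regime (i), $\mathcal R_{M,\infty}\asymp K/M$ when $s<1$. The same holds for every spectrum of bounded condition number.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds take $j=K$ in Theorem 2, with $L=\lceil\gamma\rceil+1$ in regime (ii). Then $k\asymp M/K$ in regime (i) and $k\asymp qM/K$ in regime (ii).

If $s<1$ or the condition number is bounded, then $Kp_K\ge c$. If $s=1$, then $Kp_K\ge c/\log K$. In these cases the first term gives the claim. If $s>1$, both $p_k$ in part (a) and $p_m^L$ in part (b) are at least $ck^{-s}$. The second term is then at least $cK^{1-s}k^{-s}$. $\square$

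Targets with equal condition numbers can therefore have different exponents. A power law with $s>1$ has condition number $K^s$. So does a flat spectrum whose last eigenvalue is reduced by that factor. For the latter, Theorem 2 with $j=K-1$ gives the rate $K/M$ in regime (i).

### 3.1 Stability and interpolation

Theorem 1(a) comes from an inequality that allows nonzero sampled loss. Define

$$U(x)=|x|^2+\sum_j\frac{x_j^2}{\sqrt{d_\Sigma p_j}},\qquad \mathcal P_\Sigma(A)=\{P:\mathbb E_PU^2\le A^2\}.$$

If $P$ matches to order four on the eigenvectors, Minkowski's inequality gives $\|U\|_{L^2(P)}\le2\sqrt3$. Thus $K$ directions certify that $P\in\mathcal P_\Sigma(4)$.

**Proposition 4 (Stable Directional Bound).** *There is an absolute constant $C_0$ such that, for fixed $A\ge1$ and independent uniform $a_1,\dots,a_n$,*

$$\mathbb E\sup_{P,P'\in\mathcal P_\Sigma(A)}\big[\mathcal L(P-P')-C_0\widehat{\mathcal L}_n(P-P')\big]\le C\,\frac{d_\Sigma+\log n}{n}.$$

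**Corollary 5 (Interpolation Bound).** *For fixed $A\ge1$ and every $M$, there are $M$ directions and an interpolant such that*

$$\mathcal E_M(P,Q_\Sigma)\le C\,\frac{d_\Sigma+\log M}{M}\qquad\text{for all }P\in\mathcal P_\Sigma(A).$$

*Over the class $\mathbb E_P|z|^4\le A^2K^2$, the same holds with $K$ in place of $d_\Sigma$.*

*Proof.* Fix directions for which the supremum in Proposition 4 is at most its mean. Choose any $\widetilde P$ in the class that has the observed projections, and set $I_Mg_t(a)=\widehat{\widetilde P}(ta)-\widehat Q_\Sigma(ta)$. This function fits the data, and $\mathcal E_M=\mathcal L(P-\widetilde P)$ while $\widehat{\mathcal L}_M(P-\widetilde P)=0$. For the second claim use the class $\mathcal P_{I_K}(2A)$. $\square$

### 3.2 Sampling at several thresholds

Both upper bounds use the following lemma. Let $\sigma_n$ be the empirical measure of independent samples $\xi_1,\dots,\xi_n$ from a law $\sigma$. A class of real functions has *budget* $V$ if its members have the form

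$$f(\xi)=\Theta\int\phi(\xi,y)\,d\nu(y),\qquad \mathrm{KL}(\nu\|\pi)\le H.$$

Here $\nu$ is a probability measure. The function $|\phi|\le1$, the probability measure $\pi$, and the numbers $\Theta>0$ and $H\ge1$ are fixed before sampling, with $\Theta^2H\le V$.

**Lemma 6 (Level-Set Sampling).** *Fix a class of budget $V$ and $\theta\in(0,1]$. There is a random variable $X\ge0$ with $\mathbb EX\le CV$ that has the following property. For every $f$ in the class and every $\eta\in2^{\mathbb Z}$, with $\gamma_k=2^k\eta$, there are $\zeta_k\ge0$ such that $\sum_{k\ge1}\gamma_k^2\zeta_k\le X/n$ and, for all $k\ge1$,*

$$\sigma(|f|>4\gamma_k)\le2\sigma_n(|f|>\gamma_k)+k\zeta_k+C8^{-k},\tag{3}$$

$$\sigma_n(|f|>4\gamma_k)\le3\cdot2^{\theta k}\sigma(|f|>\gamma_k)+\zeta_k/\theta+C8^{-k}.\tag{4}$$

*All constants are absolute.*

Take $\eta\asymp\Theta/\sqrt n$ and sum equation 3 with weights $\gamma_k^2$ over the $O(\log2n)$ levels below $\Theta$. This gives

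$$\mathbb E\sup_f\big[\sigma(f^2)-C\sigma_n(f^2)\big]_+\le CV\log(2n)/n.\tag{5}$$

Appendix A.2 combines equation 4 with hypercontractivity to avoid this multiplicative logarithm in Proposition 4.

## 4 Directions that cancel mixed moments

A set $S\subset\mathbb N_0^K$ is *downward closed* if $\alpha\in S$ and $0\le\beta\le\alpha$ imply $\beta\in S$. Its elements can serve both as exponents and as directions.

**Lemma 7 (Moment Cancellation).** *Let $S$ be downward closed, with $|\alpha|:=\sum_j\alpha_j\le q$ on $S$. If $P$ matches to order $q$ along all nonzero vectors of $S$, then $\int x^\alpha\,d(P-Q_\Sigma)=0$ for every $\alpha\in S$.*

*Proof.* Apply the mixed forward difference of order $\alpha$ to $\xi\mapsto(\xi^\top x)^{|\alpha|}$. It annihilates every monomial of degree $|\alpha|$ except $\xi^\alpha$, so

$$|\alpha|!\,x^\alpha=\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta(\beta^\top x)^{|\alpha|}.$$

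Each term on the right has the same mean under both laws. $\square$

About $M$ directions thus cancel the moments with $\prod_jj^{\alpha_j}\lesssim M$. When $p_j\lesssim j^{-s}$, the remaining part of each Fourier exponential typically has squared size about $M^{1-s}$. Random directions reduce its contribution by a further factor $K/M$. Appendix A.3 proves Theorem 1(b) along these lines.

## 5 Deformations that preserve sampled moments

The lower bounds make a block of coordinates depend on $k$ features. The coefficient matrix has enough entries to preserve all sampled moments while remaining large.

**Lemma 8 (Moment-Preserving Deformation).** *Let $y\sim\mathcal N(0,I_K)$, and let $E$ be a set of $r$ coordinates. Let $\omega$ be a random vector in the unit ball of $\mathbb R^k$ such that $(\omega,y_{E^c})$ is independent of $y_E$. Let $u_1,\dots,u_n$ be real polynomials, with $rk\ge\max(2n,128)$. Then there are a deterministic $Z\in\mathbb R^{r\times k}$ and a random vector $y'$, with $y'_{E^c}=y_{E^c}$, such that*

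$$\|Z\|_F^2\ge rk/4,\qquad\mathbb E[y'_E\mid\omega,y_{E^c}]=Z\omega,\qquad\mathbb Eu_i(y')=\mathbb Eu_i(y)\quad(i\le n).$$

The first term in each bound of Theorem 2 comes from taking $\omega$ to be a cluster label. The second comes from taking it to be a function of the leading coordinates.

## 6 Discussion and limitations

Theorem 2 applies to every direction set, including the orthogonal frames proposed by Raza (2026). Such frames therefore cannot improve the exponents of Corollary 3 in the stated regimes. Our results concern worst-case error for fixed directions. They do not predict the empirical thresholds of training with resampled directions.

Our direction sets differ from the quasi-uniform sets of equation 2, and the interpolant in Corollary 5 is nonlinear and couples frequencies. The constants are not optimized. Theorem 1(b) relies on exact cancellation of moments, and we do not analyze its numerical conditioning. Beyond quadratic budgets, our lower bound matches finitely many moments per direction. Extending it to exact matching remains open.

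## 7 Conclusion

For every Gaussian target of trace $K$, the discrepancy missed by $M\ge2K$ suitable directions is at most of order $(d_\Sigma+\log M)/M$. Polynomial spectral decay permits a faster rate. In the regimes of Corollary 3, the optimal rate is $KM^{-\max(1,s)}$ up to subpolynomial factors, so the target spectrum determines the exponent of directional complexity.

## References

- R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
- S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 53, 2021.
- W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026a.
- W. Burstein, A. Iosevich, and B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026b.
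- A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Analysis and Applications*, 9, 2011.
- R. Das and P. Chaudhari. LeJEPA features are not isotropic, and should not be. arXiv:2611.31216, 2026.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.
- R. Fraiman, L. Moreno, and T. Ransford. A Cramér–Wold theorem for elliptical distributions. arXiv:2206.13612, 2022.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.
- L. A. Khalfin and L. B. Klebanov. A solution of the computer tomography paradox and estimating the distances between the densities of measures with the same marginals. *Annals of Probability*, 22(4), 1994.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
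- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44, 2015.
- E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.
- L. Nicollier, E. Meinhardt-Llopis, M. Dunitz, M. Pic, P. Musé, and G. Facciolo. Expanding SPHERE-JEPA: A family of statistical regularizers for the hypersphere. arXiv:2606.17603, 2026.
- A. Raza. Directional complexity of SIGReg with anisotropic Gaussian targets. Manuscript, 2026.
- B. K. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. arXiv:1506.02155, 2015.
- D. J. Sutherland and J. Schneider. On the error of random Fourier features. arXiv:1506.02785, 2015.
- E. Tanguy, R. Flamary, and J. Delon. Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance. *Comptes Rendus Mathématique*, 362, 2024.

## A Proofs

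We use two published results.

* **Hypercontractivity** (Nelson, 1973). If $g,g'$ are independent standard Gaussian vectors and $u>0$, then $\|\mathbb E_{g'}f(g+\sqrt u\,g')\|_{2+u}\le\|f(\sqrt{1+u}\,g)\|_2$. A standard consequence is that $\|f(g)\|_4\le3\|f(g)\|_2$ for quadratic polynomials $f$.
* **The ε-net theorem** (Haussler & Welzl, 1987). With probability at least $0.9$, an independent sample of size at least $CK\varepsilon^{-1}\log(2K/\varepsilon)$ meets every halfspace of $\mathbb R^K$ that has probability at least $\varepsilon$.

Auxiliary notation is local to each subsection.

### A.1 Proof of Lemma 6

*Proof.* Rounding $\Theta$ up to a power of two and rescaling, we may assume $\Theta=1$. Levels with $\gamma_k\ge1$ are trivial and are omitted. Write $f_\nu=\int\phi\,d\nu$ and fix $f=f_\nu$.

Let $\kappa$ be the equal mixture of $\sigma$ and the uniform law on $\{1,\dots,n\}$, on the disjoint union of their spaces. An index $i$ stands for the point $\xi_i$. The measure $\kappa$ itself does not depend on the sample.

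**Descent.** Start from $\nu'=\pi$ and process the levels $j\ge1$ in decreasing order. At level $j$, while $\kappa(|f-f_{\nu'}|>\gamma_j)>16^{-j}$, draw $\xi$ from $\kappa$ conditioned on this set. Record the draw and the sign $\epsilon$ of $f(\xi)-f_{\nu'}(\xi)$. Then multiply $\nu'$ by $e^{\epsilon\gamma_j\phi(\xi,\cdot)}$ and normalize.

By Hoeffding's lemma, an update changes $\mathrm{KL}(\nu\|\nu')$ by

$$-\epsilon\gamma_jf(\xi)+\log\int e^{\epsilon\gamma_j\phi(\xi,y)}d\nu'(y)\le-\gamma_j^2/2.$$

The numbers $m_j$ of updates therefore satisfy $\sum_jm_j\gamma_j^2\le2H$.

The record $\mathbf t$ of the levels $j\ge k$ determines a function $f_{\mathbf t}$. Put $A_{\mathbf t}=\{|f_{\mathbf t}|>2\gamma_k\}$. Outside a set of measure at most $2\cdot16^{-k}$ under both $\sigma$ and $\sigma_n$,

$$\{|f|>4\gamma_k\}\subset A_{\mathbf t}\subset\{|f|>\gamma_k\}.\tag{6}$$

**A reference measure.** Let $\Pi$ be the product, over levels $j\ge k$, of the measures $\sum_{m\ge0}2^{-jm}(\kappa\otimes\mathrm{Unif}\{\pm1\})^{\otimes m}$. It depends only on $(\gamma_k,k)$, and its mass is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. The law of $\mathbf t$ has $\Pi$-density at most

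$$\prod_{j\ge k}(2\cdot32^j)^{m_j}\le\exp\Big(5\sum_{j\ge k}jm_j\Big).$$

For any fixed record, let $I$ be the set of indices it does not use. Put $p=\sigma(A_{\mathbf t})$ and $N=\#\{i\in I:\xi_i\in A_{\mathbf t}\}$. Given the used sample points, $N$ is binomial with parameters $|I|$ and $p$. With $b=1+\theta k\log2$, the variables

$$Y_-=|I|p/2-N,\qquad Y_+=bN-npe^b$$

thus satisfy $\mathbb Ee^{Y_\pm}\le1$. For dyadic $\gamma<1$, define

$$W_\gamma=\sum_{k\ge1}2^{-k}\int(e^{Y_-}+e^{Y_+})\,d\Pi_{\gamma,k}.$$

This variable depends on neither $f$ nor $\eta$, and $\mathbb EW_\gamma\le8$.

**Conclusion.** Fix the sample and average over the descent. The density bound and Jensen's inequality give

$$\mathbb E_{\mathbf t}Y_\pm\le c_k:=5\,\mathbb E_{\mathbf t}\sum_{j\ge k}jm_j+k+\log^+W_{\gamma_k}.$$

The record length $m$ has mean at most $c_k/k$. With $\widehat p=\sigma_n(A_{\mathbf t})$, the definitions of $Y_\pm$ give

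$$p\le2\widehat p+(m+2Y_-)/n,\qquad\widehat p\le e^bp+(m+Y_+/b)/n.$$

Average these inequalities, and use equation 6 and $b\ge\theta k/2$. This proves equations 3 and 4 with $\zeta_k=3c_k/(kn)$. Finally, $\sum_{k\le j}4^{k-j}j/k\le C$, so

$$n\sum_k\gamma_k^2\zeta_k\le CH+3\sum_{\gamma<1}\gamma^2(1+\log^+W_\gamma)=:X,$$

and $\mathbb EX\le CH$. $\square$

### A.2 Proof of Proposition 4

*Proof.* Let $\mu=P-P'$, $D=d_\Sigma+\log n$, and $F(\xi)=\int\cos(\xi^\top x-\pi/4)\,d\mu$. Then $F(\xi)^2+F(-\xi)^2=|\Phi_\mu(\xi)|^2$.

Fix $v\in(0,1)$, and hence $\tau$. With independent copies $\chi_m$ of $\chi$, the points $\xi_m=\tau\chi_ma_m$ are independent with law $\sigma=\mathcal N(0,\tau^2I_K)$. Set $J(v)=\sigma(F^2)$.

**Decomposition.** Let $u_0=\min\{1,(1-v)/(Kv)\}$ and $u_l=2^{-l}u_0$. Define $F_l(\xi)=\mathbb E_gF(\xi+\tau\sqrt{u_l}\,g)$ and

$$G_0=F_0,\qquad G_l=F_l-F_{l-1},\qquad H_l=F-F_l,\qquad H_{-1}=F.$$

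Then $F=H_l+\sum_{i=0}^lG_i$. Put $N^2=\sum_{l\ge0}2^{-l}J((1+u_l)v)$. We may assume $N>0$, since otherwise $F\equiv0$. Hypercontractivity gives

$$\|G_l\|_{L^{2+u_l}(\sigma)}\le2^{1+l/2}N.\tag{7}$$

**Budgets.** Let $\beta_j=\min\{\sqrt{p_j/d_\Sigma},1/D\}$ and $\Gamma=\tau^{-2}\operatorname{diag}(\beta_j)$. Then $\sum_j\beta_j\le1$ and $x^\top\Gamma^{-1}x\le\tau^2DU(x)$. Moreover,

$$\int e^{D\xi^\top\Gamma\xi/4}d\sigma=\prod_j(1-D\beta_j/2)^{-1/2}\le e^{D/2}.$$

The set $\Omega=\{\xi^\top\Gamma\xi\le6\}$ therefore has $\sigma(\Omega^c)\le e^{-D}\le1/n$.

Consider the functions $\mathbf 1_\Omega(\xi)\int\cos(\xi^\top x-\pi/4)\psi(x)\,d\mu$ with $|\psi|\le1+U$. The measure $\psi\mu/(2+2A)$ has total variation at most one. Represent it by a probability measure on $\mathbb R^K\times\{\pm1\}$, dividing any unused mass equally between $(0,1)$ and $(0,-1)$. Add $\mathcal N(0,\Gamma)$ noise to the first coordinate to obtain $\nu$. For $\pi=\mathcal N(0,\Gamma)\otimes\mathrm{Unif}\{\pm1\}$, convexity gives

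$$\mathrm{KL}(\nu\|\pi)\le\log2+\tau^2D\int U(1+U)\,d|\mu|\le C(1+\tau^2)D.$$

Take

$$\phi(\xi,(y,\epsilon))=\epsilon\,\mathbf 1_\Omega(\xi)\,e^{\xi^\top\Gamma\xi/2-3}\cos(\xi^\top y-\pi/4),\qquad\Theta=e^3(2+2A).$$

This shows that the functions above have budget $V=C(1+\tau^2)D$.

The function $F_l$ corresponds to $\psi=e^{-u_l\tau^2|x|^2/2}$. Since $u_0\tau^2\le C$, we have $1-\psi\le C2^{-l}U$. Hence $\mathbf 1_\Omega G_l$ and $\mathbf 1_\Omega H_l$ lie in classes of budget $C4^{-l}V$ that do not depend on $\mu$.

**A fixed scale.** In this step we multiply all functions by $\mathbf 1_\Omega$. This preserves equation 7 and changes $\sigma(F^2)$ by at most $4/n$.

Let $\delta\in(0,1)$ and $\kappa\ge1$ be absolute constants chosen below. Take a dyadic $\eta\in(\delta N/2,\delta N]$ and put

$$\gamma_k=2^k\eta,\qquad k_{-1}=1,\qquad k_l=\lceil\kappa u_l^{-3/2}\rceil,\qquad c_l=2^{-\lfloor l/4\rfloor-6}.$$

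Since $\sum_lc_l=1/8$, for $k_l\le k<k_{l+1}$ we have

$$\sigma(|F|>5\gamma_k)\le\sigma(|H_l|>4\gamma_k)+\sum_{i=0}^l\sigma(|G_i|>c_i\gamma_k),$$

$$\sigma_n(|H_l|>\gamma_k)\le\sigma_n(|F|>\gamma_k/2)+\sum_{i=0}^l\sigma_n(|G_i|>4c_i\gamma_k).$$

Apply equation 3 to $H_l$ with base level $\eta$. Apply equation 4 to $G_i$ with base level $c_i\eta$ and $\theta=u_i/2$. We obtain

$$\begin{aligned}\sigma(|F|>5\gamma_k)\le{}&2\sigma_n(|F|>\gamma_k/2)+k\zeta_k(H_l)+C8^{-k}\\&+C\sum_{i=0}^l\Big[2^{ku_i/2}\sigma(|G_i|>c_i\gamma_k)+\zeta_k(G_i)/u_i+8^{-k}\Big].\end{aligned}$$

Multiply by $\gamma_k^2$ and sum over $k$. The terms $8^{-k}$ contribute at most $C\eta^2$, because $k_i\ge2^i$. By equation 7 and Markov's inequality,

$$\sum_i\sum_{k\ge k_i}\gamma_k^22^{ku_i/2}\sigma(|G_i|>c_i\gamma_k)\le\eta^2\sum_i\Big(\frac{C2^i}{\delta}\Big)^3\sum_{k\ge k_i}2^{-ku_i/2}\le\frac{C\eta^2}{\delta^3}\sum_iu_i^{-4}2^{-\kappa u_i^{-1/2}/2}.$$

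For $\kappa=\kappa(\delta)$ large this is at most $\eta^2$, uniformly in $u_0\le1$.

The terms involving $\zeta_k$ contribute at most $Y_v/n$, where

$$Y_v=\sum_{l\ge-1}k_{l+1}X(H_l)+C\sum_{i\ge0}c_i^{-2}u_i^{-1}X(G_i).$$

Here $X(\cdot)$ is the variable that Lemma 6 assigns to the corresponding class. Thus $Y_v$ does not depend on $\mu$, and $\mathbb EY_v\le C\kappa u_0^{-3/2}V$.

Comparing dyadic sums with second moments now gives, for an absolute constant $C_1$ independent of $\delta$,

$$J(v)\le\frac{C_1}{n}\sum_m|\Phi_\mu(\xi_m)|^2+C_1\delta^2N^2+\frac{C_1Y_v+4}{n}.\tag{8}$$

**Averaging over scales.** The density of $v$ is $b(v)\propto v^{-1/2}(1-v)^{(K-3)/2}$. The map

$$v\mapsto v_l=(1+u_l)v=v+2^{-l}\min\{v,(1-v)/K\}$$

sends $(0,1)$ into itself and has slope at least $1/2$. It satisfies $v_l\le2v$ and $1-v_l\ge(1-1/K)(1-v)$, so $b(v)\le\sqrt{2e}\,b(v_l)$. Hence $\mathbb E_vJ(v_l)\le5\mathbb E_vJ(v)$ and $\mathbb E_vN^2\le10\mathbb E_vJ(v)$.

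For $K\ge5$ and $t\in\{3/2,5/2\}$, the beta integral gives

$$\mathbb E\frac{v^t}{(1-v)^{3/2}}=\frac{\mathrm B(t+\frac12,\frac{K-4}2)}{\mathrm B(\frac12,\frac{K-1}2)}\le CK^{-t}.$$

Therefore $\mathbb E[u_0^{-3/2}(1+\tau^2)]\le C$, and $Y_v$ has overall mean at most $CD$.

Choose $\delta$ with $10C_1\delta^2\le1/2$. Average equation 8 over $v$ and the $\chi_m$, and absorb the middle term into the left side. Equation 1 gives the claim with $C_0=4C_1$. $\square$

### A.3 Proof of Theorem 1

Since $\mathcal L(P-Q_\Sigma)\le4\sqrt\pi/\rho$, we may assume that $M$ is large. Put $\ell=\log M$, $r=\lceil\ell^4\rceil$ and $\mu=P-Q_\Sigma$. If a variable $Y$ shares its first $2r$ moments with $\mathcal N(0,V)$, Taylor's theorem gives

$$|\mathbb Ee^{iY}-e^{-V/2}|\le2(V/2)^r/r!\le e^{-r}\qquad\text{whenever }V\le C\ell^2.\tag{9}$$

*Proof of (a).* Take the $K$ eigenvectors and $n=M-K\ge M/2$ independent uniform directions. The variable $a^\top\Sigma a$ is a convex combination of the variables $Ka_j^2$, so it is uniformly subexponential. With positive probability, every $a_m^\top\Sigma a_m$ is at most $C\ell$, and the supremum in Proposition 4 with $A=4$ is at most $C(d_\Sigma+\ell)/M$. Fix such directions.

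If $P$ matches to order $q$, then $P,Q_\Sigma\in\mathcal P_\Sigma(4)$. Use equation 9 for $t^2\le C\ell$, and the tail of $w_\rho$ for larger $t$. This gives $\widehat{\mathcal L}_n(\mu)\le C/M$, and the claim follows. $\square$

*Proof of (b).* Fix a small $\delta>0$ with $\delta<\min\{1/4,(s-1)/2\}$. Put $n=\lfloor M^{1-2\delta}\rfloor$ and $N_0=2s+10$. Call a quantity *negligible* if it is $O(M^{-s})$. First suppose that $K\le n^{1-\delta}$.

**The design.** Let $h$ be a power of two with $h\asymp\ell^{1/(1+\delta/2)}$. Split the coordinates into a head $H=\{j<h\}$ and blocks $I_b=\{2^b\le j<2^{b+1}\}$ with $2^b\ge h$. Define the downward closed set

$$S=\Big\{\alpha:\ |\alpha_H|\le r,\ \ \sum_bb\,|\alpha_{I_b}|\le\log_2n\Big\}.$$

It contains the coordinate vectors, and its elements have degree at most $\ell^5$. Since $h\log(r+1)=o(\ell)$,

$$|S|\le(r+1)^h\,n^{1+\delta}\prod_b\big(1-2^{-(1+\delta)b}\big)^{-2^b}\le n^{1+\delta}M^{o(1)}.$$

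The design consists of the nonzero vectors of $S$, independent standard Gaussian vectors $g_1,\dots,g_n$, and the restriction of each $g_m$ to each block. After normalization, this gives at most $M/2$ directions.

**Typical directions and points.** Let

$$\mathcal G=\{g:\ \|g\|_\infty\le C\sqrt\ell,\ \ |g_{I_b}|^2\le C2^b\ell/h\text{ for all }b\}.$$

For $C$ large, its complement has Gaussian measure at most $M^{-N_0}$. For $y\ne0$, the halfspace $\{g^\top y\ge\sqrt h|y|\}$ has measure $e^{-O(h)}=M^{-o(1)}$. By the ε-net theorem, with probability at least $0.8$,

$$g_m\in\mathcal G\ \text{ for all }m,\qquad\max_mg_m^\top y\ge\sqrt h\,|y|\ \text{ for all }y\in\mathbb R^K.\tag{10}$$

Assume equation 10, and let $P$ match to order $q$ on the design. Write $u_b(g,x)=g_{I_b}^\top x_{I_b}$ and $\varrho_b=2^{-(s-1)b/2}$. Under $Q_\Sigma$, the variance of $u_b(g_m,x)$ is at most $C\varrho_b^2\ell/h$. Define

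$$\mathcal X=\{x:\ \|x_H\|_\infty\le C\sqrt\ell,\ \ |u_b(g_m,x)|\le C\varrho_b\ell/\sqrt h\text{ for all }m,b\}.$$

Markov's inequality with matched moments of order $2\lceil\ell\rceil$ gives $|\mu|(\mathcal X^c)\le M^{-N_0}$. By equation 10, $\mathcal X$ is contained in the deterministic convex set

$$\mathcal X_0=\{x:\ \|x_H\|_\infty\le C\sqrt\ell,\ \ |x_{I_b}|\le C\varrho_b\ell/h\text{ for all }b\}.$$

Values $\tau>C\sqrt\ell$ contribute negligibly to equation 1, so fix $\tau\le C\sqrt\ell$.

**Cancellation.** Define

$$T(g,x)=\sum_{(l_b):\ \sum_bbl_b\le\log_2n}\ \prod_b\frac{(i\tau u_b)^{l_b}}{l_b!},\qquad R(g,x)=e^{i\tau g^\top x}-e^{i\tau g_H^\top x_H}\,T(g,x).$$

The polynomial $T$ is a sum of at most $M$ terms $(i\tau g)^\alpha x^\alpha/\alpha!$, each of degree at most $\log n/\log h$.

Let $g\in\mathcal G$. Each factor $\tau g_jx_j$ is at most $C\ell^{3/2}\le h^3$, both pointwise on $\mathcal X_0$ and in $L^{2\lceil\ell\rceil}$ of either law. By Hölder's inequality, $T$ is therefore bounded by $M^4$ on $\mathcal X_0$, in $L^2(P)$, and in $L^2(Q_\Sigma)$.

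Since $\sum_{j\in H}\sqrt{p_j}\le\sqrt h$, we have $\|\tau g_H^\top x_H\|_{2r+2}\le C\ell^{3/2}\sqrt r$ under either law. The degree-$r$ Taylor polynomial of $e^{i\tau g_H^\top x_H}$ thus has $L^2$ error at most $(C\ell^{3/2}/\sqrt r)^{r+1}\le e^{-r}$. Its product with $T$ has $\mu$-integral zero by Lemma 7. By Cauchy–Schwarz,

$$\Phi_\mu(\tau g)=\int_{\mathcal X}R(g,x)\,d\mu+O\big(M^4e^{-r}+M^{4-N_0/2}\big)\qquad(g\in\mathcal G),\tag{11}$$

and the error is negligible.

**Size of the remainder.** Put $\kappa=(s-1)/2-\delta>0$. Every term omitted from $T$ has $\prod_b2^{\kappa bl_b}>n^\kappa$, so

$$|R(g,x)|\le n^{-\kappa}\exp\Big(\tau\sum_b2^{\kappa b}|u_b(g,x)|\Big).$$

Call $(g,x)$ *typical* if $|u_b(g,x)|\le C\varrho_b\ell^{3/2}/h$ for all $b$. For such pairs the exponent is at most $C\ell^2h^{-1-\delta}=o(\ell)$. Hence

$$|R(g,x)|\le\Theta:=n^{-\kappa}M^\delta.$$

Every pair $(g_m,x)$ with $x\in\mathcal X$ is typical. For each fixed $x\in\mathcal X_0$, a fresh Gaussian $g$ gives a typical pair except with probability $M^{-N_0}$.

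Let $\bar R$ be $\mathbf 1_{\mathcal G}(g)$ times the projection of $R$ onto the complex disc of radius $\Theta$. Set $f(g)=\int_{\mathcal X}\bar R(g,x)\,d\mu$. By equation 11 and the bound $|R|\le1+M^4$ on $\mathcal G\times\mathcal X_0$, the Gaussian $L^2$ distance between $f$ and $\Phi_\mu(\tau\,\cdot)$ is negligible. By equations 9 and 11, every $f(g_m)$ is negligible.

**Sampling.** On $\mathcal X_0$, the function $\bar R(g,\cdot)$ has Lipschitz constant $M^{O(1)}$, uniformly in $g$. Rounding $x$ to a fixed net of $\mathcal X_0$ with $e^{CK\ell}$ points therefore changes $f$ by a uniformly negligible amount.

The net and $\bar R$ do not depend on the sample or on $P$. With the uniform prior on signed net points, the real and imaginary parts of the rounded functions have budget $C\Theta^2K\ell$. Apply equation 5, average it over $\tau\le C\sqrt\ell$, and use Markov's inequality. Some sample satisfies equation 10 and gives, for every matching $P$,

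$$\mathcal L(\mu)\le C\Theta^2K\ell^2/n+O(M^{-s})\le CKM^{-s+O(\delta)}.$$

**Larger dimensions.** Now suppose that $K>K':=\lfloor n^{1-\delta}\rfloor$. The argument above used only the decay of $p_j$, the bound $\sum_jp_j\le1$, and the tail of $\tau$. Apply it to the first $K'$ coordinates, and add all $K\le M/2$ eigenvectors to the design. The matched second moments give

$$\mathbb E_g|\Phi_\mu(\tau g)-\Phi_\mu(\tau g_{\le K'})|^2\le4\tau^2\sum_{j>K'}p_j\le C\tau^2K(K')^{-s}\le C\tau^2KM^{-s+O(\delta)}.$$

In both cases the constant in $O(\delta)$ depends only on $s$. Taking $\delta$ small completes the proof. $\square$

### A.4 Proof of Lemma 8

*Proof.* A *state* is a matrix $Z$ together with a matrix function $0\preceq\Gamma(\omega)\preceq I_r$. It defines $y'$ by drawing $y'_E$ from $\mathcal N(Z\omega,I_r-\Gamma(\omega))$, conditionally on $(\omega,y_{E^c})$. Let $U_i(Z,\Gamma)=\mathbb Eu_i(y')$.

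Start from $(0,0)$ and take $N$ steps. At each step, choose measurably a subspace of dimension $rk-n$ that is orthogonal to all gradients $\nabla_ZU_i$. Draw a standard Gaussian matrix $G$ in that subspace and update

$$Z\leftarrow Z+G/\sqrt N,\qquad\Gamma(\omega)\leftarrow\Gamma(\omega)+\operatorname{Cov}_G(G\omega)/N.$$

Since $\operatorname{Cov}_G(G\omega)\preceq|\omega|^2I_r$, all $N$ updates produce states.

By Gaussian convolution, averaging the new law over $G$ returns the old law. Each $U_i$ is therefore a martingale. A Gaussian expectation of a polynomial is polynomial in the mean and covariance, and the first-order term in $G$ vanishes by construction. The moments of $Z$ are bounded uniformly in $N$, so the increments of $U_i$ have $L^2$ norm $O(1/N)$. At the final step,

$$\mathbb E\big(U_i-\mathbb Eu_i(y)\big)^2=O(1/N),$$

where the constant may depend on everything except $N$.

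The final value of $\|Z\|_F^2$ has mean $rk-n\in[rk/2,rk]$. Its centered increments have variance at most $4rk/N+2rk/N^2$, so its variance is at most $6rk$. By Chebyshev's inequality, $rk/4\le\|Z\|_F^2\le2rk$ with probability at least $1-96/(rk)\ge1/4$.

For each $N$, choose an outcome in this event for which all errors in the $U_i$ are $O(N^{-1/2})$. The resulting joint laws of $(y',\omega)$ have uniformly bounded moments of each order. Along a subsequence, they converge weakly and $Z$ converges.

The limit satisfies the moment constraints exactly and retains the law of $(\omega,y_{E^c})$. It also satisfies $\mathbb E[(y'_E-Z\omega)\psi(\omega,y_{E^c})]=0$ for every bounded continuous $\psi$. This is the conditional mean identity. $\square$

### A.5 Proof of Theorem 2

Fix any set $\mathcal A$ of at most $M$ directions. Let $E=\{\lfloor j/2\rfloor+1,\dots,j\}$ and $r=|E|\ge j/2$. In part (a), take $q=2$. Apply Lemma 8 to the polynomials

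$$(a^\top\Sigma^{1/2}y)^i\quad(a\in\mathcal A,\ 1\le i\le q)\qquad\text{and}\qquad|y_E|^6.$$

There are at most $2qM$ of them, and $rk\ge4qM\ge128$. The law of $\Sigma^{1/2}y'$ matches to order $q$ on $\mathcal A$. Put $x'_i=\sqrt{p_i}\,y'_i$. Since $p_i\le2/j$ on $E$, the last constraint gives

$$\big\||y'_E|\big\|_6\le C\sqrt r,\qquad\big\||x'|\big\|_6\le C,\tag{12}$$

with absolute constants. We use two choices of $\omega$, one for each term of the bound.

* **Labels.** The vector $\omega$ is uniform on the standard basis of $\mathbb R^k$, independently of $y$.
* **Signs.** For distinct sets $S_1,\dots,S_k\subset\{1,\dots,\lfloor j/2\rfloor\}$ of equal size $t$, let $\omega_l=k^{-1/2}\prod_{i\in S_l}\operatorname{sign}(y_i)$.

For signs, write $y^{S}=\prod_{i\in S}y_i$. Then $\mathbb E[\omega_{l'}y^{S_l}]$ equals $k^{-1/2}(2/\pi)^{t/2}$ if $l'=l$, and zero otherwise. Hence

$$\sum_{l=1}^k\big|\mathbb E[y'_Ey^{S_l}]\big|^2=(2/\pi)^t\,\|Z\|_F^2/k\ge(2/\pi)^t\,r/4.\tag{13}$$

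*Proof of (a).* Let $S'=\mathbb Ey'y'^\top$, $\Sigma'=\Sigma^{1/2}S'\Sigma^{1/2}$ and $P=\mathcal N(0,\Sigma')$. The projections of $P$ along $\mathcal A$ equal those of $Q_\Sigma$. Equation 12 gives $\operatorname{tr}\Sigma'\le CK$.

Put $X=a^\top(\Sigma'-\Sigma)a$ for uniform $a$. The spherical fourth-moment identity gives

$$\mathbb EX^2\ge\frac{2\|\Sigma'-\Sigma\|_F^2}{K(K+2)}.$$

Hypercontractivity, applied to $\chi^2X$ with $\chi$ independent of $a$, gives $\mathbb EX^4\le81(\mathbb EX^2)^2$. By Markov's inequality and Cauchy–Schwarz, the event $\{a^\top(\Sigma+\Sigma')a\le C'\}$ carries at least half of $\mathbb EX^2$ when $C'$ is a large constant. On that event,

$$\big|e^{-t^2a^\top\Sigma'a/2}-e^{-t^2a^\top\Sigma a/2}\big|\ge\tfrac12t^2e^{-C't^2/2}|X|.$$

Consequently,

$$\mathcal L(P-Q_\Sigma)\ge c\,\|\Sigma'-\Sigma\|_F^2/K^2=c\sum_{i,l}p_ip_l(S'-I_K)_{il}^2.\tag{14}$$

The hypotheses give $k\le17M/j\le r/8$. For labels, Jensen's inequality gives $S'_{EE}\succeq ZZ^\top/k$. Pairing with the projector onto the column space of $Z$, which has rank at most $k$, yields

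$$\|S'_{EE}-I_r\|_F\ge\frac{r/4-k}{\sqrt k}\ge\frac{r}{8\sqrt k}.$$

Equation 14 now gives $c(jp_j)^2/k$. For signs with $S_l=\{l\}$, equations 13 and 14 give $c\,jp_jp_k$. The larger of the two bounds is at least half their sum. $\square$

*Proof of (b).* Let $P$ be the law of $\Sigma^{1/2}y'$ and let $\mu=P-Q_\Sigma$. Expanding the Gaussian kernel gives

$$\mathbb E_g|\Phi_\mu(\tau g)|^2=\sum_{i\ge0}\frac{\tau^{2i}}{i!}\Big\|\int x^{\otimes i}e^{-\tau^2|x|^2/2}\,d\mu\Big\|^2.\tag{15}$$

Let $\tau_0\le\min\{1,1/(2\rho)\}$ be a small constant depending on $L$. The density of $\sqrt K\,a_1$ is bounded below on $[-1,1]$, so $\tau\in[\tau_0/2,\tau_0]$ with probability at least $c$. By equation 1, it suffices to bound equation 15 from below on this interval.

**Signs.** We have $\binom mL\ge(m/L)^L\ge k$, and $m\le j/2$ for large $j$. Choose $k$ distinct $L$-element subsets $S_l$ of $\{1,\dots,m\}$. The monomials $y^{S_l}$ are orthonormal.

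Insert the factor $e^{-\tau^2|x'|^2/2}$ into the expectations in equation 13. By Bessel's inequality and equation 12, this changes the matrix of expectations, in Frobenius norm, by at most

$$\tfrac12\tau^2\,\big\||y'_E|\,|x'|^2\big\|_2\le C\tau_0^2\sqrt r.$$

For $\tau_0$ small, its squared norm remains at least $cr$. The corresponding expectations under $Q_\Sigma$ vanish by symmetry. The term $i=L+1$ of equation 15 is therefore at least $c\,r\,p_jp_m^L$.

**Labels.** Let $Z_1,\dots,Z_k$ be the columns of $Z$, and let $\Pi$ project onto the span of the tensors $Z_l^{\otimes L}$. Define

$$\psi(y)=\|\Pi y_E^{\otimes L}\|^2=\langle\Pi,y_E^{\otimes2L}\rangle.$$

Since $\|\Pi\|_F^2\le k$, the term $i=2L$ of equation 15 is at least

$$\frac{c\,p_j^{2L}}{k}\Big(\mathbb E\big[\psi(y')e^{-\tau^2|x'|^2/2}\big]-\mathbb E\big[\psi(y)e^{-\tau^2|x|^2/2}\big]\Big)^2.\tag{16}$$

By Wick's formula and $k\le(2r)^{L-1}$, the second expectation is at most

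$$\sqrt k\,\|\mathbb Ey_E^{\otimes2L}\|\le\sqrt k\,(2L-1)!!\,r^{L/2}\le Cr^{L-1/2}.$$

For the first expectation, put $W=\langle Z\omega,y'_E\rangle$. Then $\mathbb EW=\|Z\|_F^2/k\ge r/4$. Conditional Jensen and equation 12 give $\||Z\omega|\|_6\le C\sqrt r$ and $\|W\|_2\le Cr$. For a large absolute constant $C'$, the event

$$\mathcal B=\{|Z\omega|\le C'\sqrt r,\ |x'|\le C'\}$$

therefore satisfies $\mathbb E[W\mathbf 1_{\mathcal B}]\ge r/8$.

Because $Z\omega$ is a column of $Z$, we have $|W|\le|Z\omega|\,\psi(y')^{1/(2L)}$. Jensen's inequality then gives $\mathbb E[\psi(y')\mathbf 1_{\mathcal B}]\ge cr^L$. The exponential factor is bounded below on $\mathcal B$, so the first expectation in equation 16 is at least $cr^L$. For $j\ge j_0(L)$ it exceeds twice the second, and equation 16 is at least $c(jp_j)^{2L}/k$.

Taking the better of the two constructions completes the proof. $\square$
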